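# A Short Analysis of PageRank Clustering on Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank is a standard tool for finding vertex sets of small conductance. Takai, Miyauchi, Ikeda, and Yoshida (KDD 2020) used it in a local and a global clustering algorithm for hypergraphs. They stated that both achieve conductance $O(\sqrt\phi)$, where $\phi$ is the optimum. We show that their main theorem and both guarantees are false as stated. We then prove the main theorem with two corrections: the bound acquires a factor $\sqrt{\log(\mathrm{vol}(C)/d_v)}$, where $C$ is the target set and $v$ is the seed, and the sweep may pass half of the total volume. Each correction is necessary, even for weighted graphs. The proof sums the PageRank equation over a level set and applies the Cauchy–Schwarz inequality twice.

## 1 Introduction

A good cluster in a network is a vertex set that is only weakly attached to the rest, and *conductance* measures this attachment. For graphs, Andersen, Chung, and Lang [3] showed how to find such a set. One computes the *personalized PageRank* (PPR) of a seed vertex, sorts the vertices by PPR divided by degree, and takes the best prefix.

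Relations among more than two entities call for hypergraphs, where the PPR solves a nonlinear equation. Takai et al. [9] carried the method over to this setting. Their main theorem [9, Theorem 11] concerns a seed whose PPR stays mostly inside an optimal set, and asserts that some prefix has conductance $O(\sqrt{\phi_H})$. They state bounds of the same form for a local and a global algorithm [9, Theorems 5 and 9].

Our aim is a simple proof of the main theorem. **It cannot be proved at its published strength, because it is false.** We therefore prove a corrected version and show that neither correction can be dropped. The results are these.

- We prove an integral inequality for the level sets of the PPR (Lemma 3), which replaces the whole mixing analysis.
- We deduce the corrected main theorem (Theorem 4). Two hypotheses of the published statement are no longer needed.
- We derive guarantees for both algorithms. We also recover the bound $O(\sqrt\phi)$ when the seed distribution is spread over the target set.
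- We give explicit counterexamples to the three published statements. One of them shows that our logarithmic factor has the optimal order.

Section 2 reviews earlier analyses, and Section 3 fixes notation and records the published statements. Section 4 gives the basic properties of the PPR, and Section 5 proves the key lemma. Sections 6 and 7 apply it to local and global clustering. Section 8 presents the counterexamples, with one calculation deferred to the appendix, and Section 9 concludes.

## 2 Related Work

Earlier conductance bounds for PPR mainly follow two routes.

The first bounds the Lovász–Simonovits curve of the PPR by induction on an auxiliary time parameter, and then optimizes that parameter. It was used for graphs in [3] and for hypergraphs in [9]. The closest result to ours, due to Li, He, and Milenkovic [7], also takes this route. Under an assumption on how the seed is sampled, they obtain conductance $O(\sqrt{\alpha\log(\mathrm{vol}(C)/d_v)})$ on hypergraphs, where $\alpha$ is the teleportation parameter. Liu et al. [8] treat more general cut functions. The order of our upper bound is thus known, and our contribution is its proof and the counterexamples.

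The second route is the simplified analysis for graphs by Andersen and Chung [2], developed further by Kwok, Lau, and Lee [6]. It bounds the flow across a sweep cut, deduces that the PPR drops slowly there, and iterates along a growing sequence of sweep cuts from a suitably chosen start. We begin with the same flow bound, but need no sequence and no iteration.

Two other ideas are borrowed. Bounding the squared boundary of a level set through its flux and Cauchy–Schwarz is a discrete form of an argument of Talenti [10] for elliptic equations. The signed volume in the proof of Lemma 2 is a variant of the denominator that Andersen and Lang [4] use for cut improvement.

On the negative side, Chan, Kwok, and Lau [5] used symmetry to determine the level sets of PPR and expose its limitations for small-set expansion. Our examples also rely on symmetry. We know of no earlier counterexample to the statements of [9]. As in [9], our guarantees concern the exact PPR; see [1, 11] for its approximate computation.

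## 3 Preliminaries

For $x\in\mathbb R^V$ and $S\subseteq V$, write $x(S)=\sum_{u\in S}x(u)$ and $\overline S=V\setminus S$. The indicator vector of a vertex $v$ is $\chi_v$. Logarithms are natural, and $\epsilon\in(0,1)$ is a constant.

### 3.1 Hypergraphs

Throughout, $H=(V,E,w)$ is a connected hypergraph with positive weights and at least two vertices. Put $d_u=\sum_{e\ni u}w(e)$ and $\mathrm{vol}(S)=\sum_{u\in S}d_u$. Let $\partial S$ be the set of hyperedges meeting both $S$ and $\overline S$, and let $\mathrm{cut}(S)$ be their total weight. For $\emptyset\ne S\ne V$, the conductance is

$$\phi_H(S)=\frac{\mathrm{cut}(S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(\overline S)\}}\le 1,$$

and $\phi_H$ is its minimum over $S$. The interior $S^\circ$ consists of the vertices of $S$ that lie in no hyperedge of $\partial S$. The distribution $\pi_S$ gives mass $d_u/\mathrm{vol}(S)$ to each $u\in S$.

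### 3.2 Personalized PageRank for hypergraphs

Given $p\in\mathbb R^V$, we always write

$$f(u)=\frac{p(u)}{d_u},\qquad M_e=\max_{u\in e}f(u),\qquad m_e=\min_{u\in e}f(u),\qquad \Delta_e=M_e-m_e.$$

Let $s$ be a distribution on $V$ and $\alpha\in(0,1]$. The PPR $p=\mathrm{pr}_\alpha(s)$ is defined by the equation

$$2\alpha\,(s-p)=(1-\alpha)\sum_{e\in E}w(e)\,\Delta_e\,b_e. \tag{1}$$

Here each $b_e$ is some convex combination of vectors $\chi_u-\chi_{u'}$ with $u,u'\in e$, $f(u)=M_e$, and $f(u')=m_e$. This is equation (3) of [9] with the Laplacian written out.

The seeds whose PPR leaks little from a set $C$ form the set

$$C_\alpha=\{v\in C:\ \mathrm{pr}_\alpha(\chi_v)(\overline C)\le\phi_H(C)/\alpha\}.$$

### 3.3 Sweep cuts

Sort the vertices by nonincreasing $f$, breaking ties arbitrarily. The nonempty proper prefixes are the *sweep cuts* of $p$. A *level set*

$$S_t=\{u\in V:f(u)>t\}$$

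other than $\emptyset$ and $V$ is a sweep cut however ties are broken.

For $\mu\in(0,1]$, let $\mathrm{sweep}^\mu(p)$ consist of the sweep cuts up to and including the first one of volume at least $\mu\,\mathrm{vol}(V)$, or of all sweep cuts if there is no such one. Let $\phi_H^\mu(p)$ be the least conductance among them.

### 3.4 The published statements

The main theorem of [9] uses the condition

$$\sum_{u\in C}\pi_C(u)\,\mathrm{pr}_\alpha(\chi_u)(x)\le\pi_C(x)\qquad\text{for all }x\in C\setminus C^\circ. \tag{2}$$

We refer to the three statements by the following names. The algorithms are recalled in Sections 6.1 and 7.1.

**(Main)** [9, Theorem 11]. Suppose that $\phi_H(C)=\phi_H$, $\mathrm{vol}(C)\le\mathrm{vol}(V)/2$, $\alpha\le10\phi_H\le(1+\epsilon)\alpha$, and (2) holds. Then every $v\in C_\alpha$ satisfies

$$\phi_H^{1/2}(\mathrm{pr}_\alpha(\chi_v))<\frac{20}{\sqrt{4-\epsilon}}\sqrt{3\phi_H\log\frac{40}{4-\epsilon}}.$$

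**(Local)** [9, Theorem 5]. Let $\mu\le1/2$, and let $C$ minimize conductance among the sets that contain $v$ and have volume at most $\mu\,\mathrm{vol}(V)$. If $v\in C^\circ$, the local algorithm achieves conductance $O(\sqrt{\phi_H(C)})$.

**(Global)** [9, Theorem 9]. The global algorithm achieves conductance $O(\sqrt{\phi_H})$.

## 4 Personalized PageRank for Hypergraphs

We need only the following standard facts; for the variational description, see also [1, 7]. For a seed distribution $s$, put $\rho=\max_u s(u)/d_u$.

**Proposition 1.** *Equation (1) has a unique solution $p$. It is a distribution, and $0\le f\le\rho$. If $s=\chi_v$, then $v$ is the only maximizer of $f$.*

*Proof.* Equation (1) is the optimality condition for the strictly convex, coercive function

$$f\mapsto\alpha\sum_u d_uf(u)^2-2\alpha\,s^\top f+\frac{1-\alpha}{2}\sum_e w(e)\Delta_e^2.$$

This gives existence and uniqueness. Since $b_e(V)=0$, we have $p(V)=1$.

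At a minimizer $u$ of $f$, every $\Delta_eb_e(u)$ is nonpositive, so $p(u)\ge s(u)\ge0$. At a maximizer $u$, every $\Delta_eb_e(u)$ is nonnegative, so $0<p(u)\le s(u)$. The remaining claims follow. ∎

## 5 Personalized PageRank and Conductance

The key lemma says that if a set of at most half the volume holds most of the PPR, then some level set has small conductance. In this section, $p=\mathrm{pr}_\alpha(s)$ for an arbitrary distribution $s$.

**Lemma 2.** *Suppose that $\mathrm{vol}(C)\le\mathrm{vol}(V)/2$ and $p(C)\ge\frac12+\delta$ with $\delta>0$. Then some nonempty level set $S$ satisfies $\mathrm{vol}(S)<2\,\mathrm{vol}(C)$ and*

$$\phi_H(S)\le\frac1\delta\sqrt{\alpha\log\frac{\rho\,\mathrm{vol}(C)}{\delta}}.$$

It rests on one inequality.

**Lemma 3.** $\displaystyle\int_0^\infty t\,\mathrm{cut}(S_t)^2\,dt\le\alpha.$

*Proof.* We have $e\in\partial S_t$ exactly when $m_e\le t<M_e$. In that case $b_e(S_t)=1$, and otherwise $b_e(S_t)=0$.

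Put $J_t=\sum_{e\in\partial S_t}w(e)\Delta_e$. Each $\Delta_e$ in this sum is at most the value of $f$ at a vertex of $e\cap S_t$, so $J_t\le p(S_t)$. Summing (1) over $S_t$ gives

$$(1-\alpha)J_t=2\alpha\bigl(s(S_t)-p(S_t)\bigr)\le2\alpha(1-J_t),$$

and hence $J_t\le2\alpha$. By Cauchy–Schwarz,

$$\mathrm{cut}(S_t)^2\le J_t\sum_{e\in\partial S_t}\frac{w(e)}{\Delta_e}\le2\alpha\sum_{e\in\partial S_t}\frac{w(e)}{\Delta_e}.$$

Multiplying by $t$ and integrating, we get

$$\int_0^\infty t\,\mathrm{cut}(S_t)^2\,dt\le2\alpha\sum_{e:\,\Delta_e>0}\frac{w(e)}{\Delta_e}\int_{m_e}^{M_e}t\,dt=\alpha\sum_{e:\,\Delta_e>0}w(e)(M_e+m_e).$$

The last sum is at most $\sum_ew(e)\sum_{u\in e}f(u)=p(V)=1$. ∎

*Proof of Lemma 2.* Consider the signed volume

$$g(t)=\mathrm{vol}(S_t\cap C)-\mathrm{vol}(S_t\setminus C).$$

It is at most $\mathrm{vol}(S_t)$. Because $\mathrm{vol}(C)\le\mathrm{vol}(\overline C)$, it is also at most $\mathrm{vol}(\overline C)-\mathrm{vol}(S_t\setminus C)\le\mathrm{vol}(\overline{S_t})$.

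Since $0\le f\le\rho$, we have $\int_0^\rho g(t)\,dt=p(C)-p(\overline C)\ge2\delta$. Put $\tau=\delta/\mathrm{vol}(C)$. As $g\le\mathrm{vol}(C)$, it follows that $\tau<\rho$ and $\int_\tau^\rho g(t)\,dt\ge\delta$.

Every level set with $g(t)>0$ is nonempty and has volume less than $2\,\mathrm{vol}(C)$. Let $h$ be the least conductance of such a set. Then $h\,g(t)\le\mathrm{cut}(S_t)$ for all $t$. Cauchy–Schwarz and Lemma 3 now give

$$h\delta\le\int_\tau^\rho\mathrm{cut}(S_t)\,dt\le\left(\int_\tau^\rho t\,\mathrm{cut}(S_t)^2\,dt\right)^{1/2}\left(\int_\tau^\rho\frac{dt}{t}\right)^{1/2}\le\sqrt{\alpha\log\frac\rho\tau}.\qquad∎$$

## 6 Local Clustering

Local clustering asks for a set of small conductance and bounded volume around a given vertex. The corrected main theorem provides one.

**Theorem 4.** *Suppose that $0<\mathrm{vol}(C)\le\mathrm{vol}(V)/2$ and $\alpha\le10\phi_H(C)\le(1+\epsilon)\alpha$. For every $v\in C_\alpha$, the vector $\mathrm{pr}_\alpha(\chi_v)$ has a level set $S$ with $v\in S$, $\mathrm{vol}(S)<2\,\mathrm{vol}(C)$, and*

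$$\phi_H(S)\le11\sqrt{\phi_H(C)\log\frac{4\,\mathrm{vol}(C)}{d_v}}. \tag{3}$$

Unlike (Main), this requires neither the optimality of $C$ nor condition (2), and its numerical constants are smaller. It is weaker in two respects: the logarithm contains $\mathrm{vol}(C)/d_v$, and $S$ may lie beyond half of the total volume when $\mathrm{vol}(C)>\mathrm{vol}(V)/4$. Propositions 9 and 10 show that each change is necessary even when the other is granted.

### 6.1 Algorithm

The local algorithm of [9] takes $H$, $v$, and $\mu$ as input. With $w_{\min}$ and $w_{\max}$ denoting the extreme weights, it forms

$$A_{\mathrm{cand}}=\left\{\frac{w_{\min}(1+\epsilon)^i}{w_{\max}\sum_e|e|}:\ i=0,1,2,\dots\right\}\cap(0,1].$$

It returns a set of least conductance in $\bigcup_{\alpha\in A_{\mathrm{cand}}}\mathrm{sweep}^\mu(\mathrm{pr}_\alpha(\chi_v))$. This takes $O(\log(w_{\max}\sum_e|e|/w_{\min}))$ PPR computations and sweeps.

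If $\phi_H(C)>1/10$, every output satisfies (3), so we consider targets with $\phi_H(C)\le1/10$. Let $\alpha(C)$ be the largest candidate that is at most $10\phi_H(C)$. It exists because $\phi_H(C)\ge w_{\min}/\mathrm{vol}(V)\ge\min A_{\mathrm{cand}}$. By maximality, $10\phi_H(C)\le(1+\epsilon)\alpha(C)$. We call the vertices of $C_{\alpha(C)}$ *good* for $C$.

**Corollary 5.** *Suppose that $\phi_H(C)\le1/10$, $\mathrm{vol}(C)\le\mu\,\mathrm{vol}(V)/2$, and $v$ is good for $C$. Then the local algorithm returns a set $S$ that contains $v$, has volume at most $\mu\,\mathrm{vol}(V)+\max_ud_u$, and satisfies (3).*

Besides the logarithm, this differs from (Local) in asking for a good seed instead of an interior one, and for a factor of two of room in the volume.

### 6.2 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* For $p=\mathrm{pr}_\alpha(\chi_v)$, we have $p(\overline C)\le\phi_H(C)/\alpha\le(1+\epsilon)/10<1/5$. Apply Lemma 2 with $\delta=3/10$ and $\rho=1/d_v$. This gives (3), since $\alpha\le10\phi_H(C)$, $\sqrt{10}/\delta<11$, and $1/\delta<4$. The level set contains $v$ by Proposition 1. ∎

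*Proof of Corollary 5.* For $\alpha=\alpha(C)$, the set in Theorem 4 has volume less than $\mu\,\mathrm{vol}(V)$, so the algorithm examines it. Every examined set contains $v$ by Proposition 1, and obeys the volume bound by the definition of $\mathrm{sweep}^\mu$. ∎

## 7 Global Clustering

Global clustering asks for a set whose conductance is close to $\phi_H$, with no seed given.

**Theorem 6.** *Let $\phi_H(C)=\phi_H\le1/10$ and $\mathrm{vol}(C)\le\mathrm{vol}(V)/2$. Suppose that $C$ has a good vertex, which is always the case when $H$ is a graph. Then the global algorithm with $\mu=1$ returns a set $S$ with*

$$\phi_H(S)\le11\sqrt{\phi_H\log\frac{2\,\mathrm{vol}(V)}{\min_ud_u}}.$$

*If $\mathrm{vol}(C)\le\mathrm{vol}(V)/4$, then $\mu=1/2$ suffices.*

For hypergraphs, the assumption of a good vertex cannot be dropped (Proposition 11).

### 7.1 Algorithm

The global algorithm runs the local one from every vertex and keeps the best result. In [9] it uses $\mu=1/2$. Taking $\mu=1$ only completes each sweep, and requires no further PPR computation.

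### 7.2 Leak of personalized PageRank

The following is the hypergraph form of a leak estimate of [3].

**Lemma 7.** *If $s$ is supported on $C$, then $\mathrm{pr}_\alpha(s)(\overline C)\le\rho\,\mathrm{cut}(C)/(2\alpha)$.*

*Proof.* Sum (1) over $C$. The left side becomes $2\alpha\,p(\overline C)$. On the right side, $0\le\Delta_e\le\rho$ and $b_e(C)\le1$, and $b_e(C)=0$ unless $e\in\partial C$. ∎

Consequently, the bound without a logarithm does hold for seeds that are spread out, such as $s=\pi_R$ with $R\subseteq C$ and $\mathrm{vol}(R)\ge\mathrm{vol}(C)/2$.

**Corollary 8.** *Let $C$ and $\alpha$ be as in Theorem 4, and let $s$ be a distribution with $s\le2\pi_C$ entrywise. Then $\mathrm{pr}_\alpha(s)$ has a level set $S$ with $\mathrm{vol}(S)<2\,\mathrm{vol}(C)$ and $\phi_H(S)\le15\sqrt{\phi_H(C)}$.*

*Proof.* Here $\rho\le2/\mathrm{vol}(C)$, so Lemma 7 gives $p(\overline C)\le\phi_H(C)/\alpha<1/5$. Apply Lemma 2 with $\delta=3/10$, and note that $\frac{10}{3}\sqrt{10\log(20/3)}<15$. ∎

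### 7.3 Proof of Theorem 6

Both bounds follow by applying Corollary 5 to a good vertex. To find one in a graph, we average as in [3]. For graphs, (1) is linear, so Lemma 7 gives

$$\sum_{v\in C}\pi_C(v)\,\mathrm{pr}_\alpha(\chi_v)(\overline C)=\mathrm{pr}_\alpha(\pi_C)(\overline C)\le\frac{\phi_H(C)}{2\alpha}.$$

By Markov's inequality, $\mathrm{vol}(C_\alpha)\ge\mathrm{vol}(C)/2$ for every $\alpha$. ∎

## 8 Counterexamples

Fix any rational $\epsilon\in(0,1)$, such as the value $0.9$ used in the experiments of [9]. In our examples, $w_{\max}\sum_e|e|/w_{\min}$ is an integer greater than one, and hence is not a power of $1+\epsilon$. Thus $1\notin A_{\mathrm{cand}}$, and only $\alpha<1$ matters.

Put $\gamma=2\alpha/(1-\alpha)$. For $s=\chi_v$, equation (1) describes a flow. Each hyperedge $e$ carries $w(e)\Delta_e$ from its highest vertices to its lowest ones, and every vertex $u\ne v$ has net inflow $\gamma p(u)$. Given $p(V)=1$, the equation at $v$ follows from the others.

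We use three consequences.

- By uniqueness, every automorphism fixing $v$ preserves $f$.
- In a graph, $f>0$. Indeed, a vertex with $f=0$ differs from $v$ and has no inflow, so its neighbors also have $f=0$. Connectivity would then force $p=0$.
- In a graph with degree matrix $D$ and Laplacian $L$, we have $f=\gamma(\gamma D+L)^{-1}\chi_v$. This matrix is symmetric, so $d_u\,\mathrm{pr}_\alpha(\chi_u)(x)=d_x\,\mathrm{pr}_\alpha(\chi_x)(u)$. This identity implies (2), because it turns the left side of (2) into $\pi_C(x)\,\mathrm{pr}_\alpha(\chi_x)(C)$.

### 8.1 The logarithm is necessary

**Proposition 9.** *For every integer $r\ge4$, there are a weighted graph $H$, a set $C$ of half the total volume with $\phi_H(C)=\phi_H<2^{-r}$, and a vertex $v\in C^\circ$ such that:*

1. *for every $\alpha\in(0,1)$, all sweep cuts of $\mathrm{pr}_\alpha(\chi_v)$ have conductance at least $1/16$;*
2. *$v\in C_\alpha$ for $\alpha=10\phi_H$;*
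3. *$\phi_H\log(4\,\mathrm{vol}(C)/d_v)\le2$.*

Letting $r\to\infty$ refutes (Main), and also (Local) with $\mu=1/2$. By item 3, the logarithm in (3) cannot be replaced by a function of smaller order.

*Proof.* Put $k=2^r$ and $\ell=k+r$. Take two paths $u_0,\dots,u_\ell$ and $u'_0,\dots,u'_\ell$, and add the edges $u_ku'_{k+1}$ and $u'_ku_{k+1}$. Give weight $2^i$ to every edge between indices $i$ and $i+1$. Let $C$ be the first path and $v=u_0$. Then $C$ has half the volume, $v\in C^\circ$, and

$$\mathrm{cut}(C)=2^{k+1},\qquad2^{\ell+1}<\mathrm{vol}(C)<2^{\ell+2},\qquad2^{-r-1}<\phi_H(C)<2^{-r}.$$

We first show that $C$ is optimal. Let $S$ be a nonempty set avoiding $u_\ell$ and $u'_\ell$, and let $i$ be the largest index in $S$. Then $\mathrm{cut}(S)\ge2^i$. At most four edges join any two consecutive indices, so $\mathrm{vol}(S)\le8\sum_{j\le i}2^j<16\cdot2^i$. Passing to complements as well, we see that *every set of conductance less than $1/16$ separates $u_\ell$ from $u'_\ell$.*

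A set separating these two vertices either cuts an edge of weight at least $2^{k+1}$, or separates $u_{k+1}$ from $u'_{k+1}$. In the second case it cuts one edge of weight $2^k$ at $u_k$ and another at $u'_k$. So its cut is at least $\mathrm{cut}(C)$, and therefore $\phi_H=\phi_H(C)$. Item 3 follows from $d_v=1$ and $2^{-r}(\ell+4)\le3/2$.

For item 1, exchanging $u_i$ with $u'_i$ for all $i>k$ is an automorphism fixing $v$. The two leaves of index $\ell$ have positive inflow, so

$$f(u_{\ell-1})=f(u'_{\ell-1})>f(u_\ell)=f(u'_\ell).$$

A sweep cut separating $u_\ell$ from $u'_\ell$ therefore contains both $u_{\ell-1}$ and $u'_{\ell-1}$. It cuts an edge of weight $2^{\ell-1}$, so its conductance is at least $2^{\ell-1}/\mathrm{vol}(C)>1/8$. All other sweep cuts were handled above.

For item 2, take $\alpha=10\phi_H$, so that $k\gamma\ge20k\phi_H>10$. For $i<k$, the edge $u_iu_{i+1}$ is a bridge separating $v$ from $\overline C$. Its flow is $\gamma$ times the mass beyond it, whence

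$$p(u_i)\ge2^i\bigl(f(u_i)-f(u_{i+1})\bigr)\ge\gamma\,p(\overline C).$$

Summing over $0\le i<k$ gives $p(\overline C)\le1/(k\gamma)<1/10=\phi_H/\alpha$. ∎

### 8.2 The sweep must pass half of the volume

Inserting the logarithm does not by itself repair (Main). The following is proved in Appendix A.

**Proposition 10.** *For every integer $K\ge44$, there are a weighted graph $H$, a set $C$ of half the total volume with $\phi_H(C)=\phi_H\le1/K$, and a vertex $v$ with $\mathrm{vol}(C)/d_v\le2K$, such that for $\alpha=10\phi_H$,*

$$v\in C_\alpha\qquad\text{and}\qquad\phi_H^{1/2}(\mathrm{pr}_\alpha(\chi_v))\ge1/60.$$

### 8.3 In a hypergraph, every seed can fail

**Proposition 11.** *For every integer $N\ge2$, there is a regular hypergraph on $4N$ vertices with $\phi_H\le5/(8N)$ such that, for every $v$ and every $\alpha\in(0,1)$, all sweep cuts of $\mathrm{pr}_\alpha(\chi_v)$ have conductance at least $1/4$. Moreover, (2) holds for every $C$.*

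Hence (Global) is false. It remains false if one assumes (2), completes all sweeps, and allows a factor polylogarithmic in $N$.

*Proof.* Take disjoint sets $A_0,A_1,B_0,B_1$ of size $N$. Put $A=A_0\cup A_1$, $B=B_0\cup B_1$, and $V=A\cup B$. The hyperedges are:

- all pairs between $A_i$ and $B_i$, for $i=0,1$, each of weight $1/N$;
- the sets $A$ and $B$, each of weight $2$;
- the set $V$, of weight $1$.

Every degree is $4$. The set $A_0\cup B_0$ has cut $5$ and volume $8N$, which gives the bound on $\phi_H$.

The hypergraph is vertex-transitive, so assume $v\in A_0$. We construct the solution of (1) in the form

$$f=x\ \text{ on }B,\qquad f=x+y\ \text{ on }A\setminus\{v\},\qquad f(v)=x+y+z,$$

with $x,y,z>0$. The hyperedge $B$ carries no flow. The hyperedge $A$ carries $2z$, which we divide equally over $A\setminus\{v\}$. The hyperedge $V$ carries $y+z$, of which we spread $y/2$ equally over $B_0$ and $z+y/2$ equally over $B_1$.

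Along the pairs, each vertex of $A\setminus\{v\}$ sends $y$, each vertex of $B_1$ receives $y$, and each vertex of $B_0$ receives $y+z/N$. All vertices of $B$ thus have the same total inflow, and the equations away from $v$ are

$$4\gamma x=y+\frac{z+y/2}{N},\qquad4\gamma(x+y)=\frac{2z}{2N-1}-y.$$

Their difference is equivalent to

$$z=N(2N-1)\Bigl(4\gamma+2+\frac1{2N}\Bigr)y.$$

So any $y>0$ determines positive $z$ and $x$ satisfying both equations. Scaling to $p(V)=1$ gives a solution of (1), which is the PPR by uniqueness.

All of $A$ therefore precedes all of $B$ in the sweep. For every sweep cut, one of its two sides $U$ lies within $A$ or within $B$. Every pair meeting $U$ is cut, so $\mathrm{cut}(U)\ge|U|=\mathrm{vol}(U)/4$.

Finally, $\mathrm{pr}_\alpha(\chi_u)(u')$ depends only on whether $u=u'$ and on whether the two vertices lie on the same side of the partition $(A,B)$. It is thus symmetric in $u$ and $u'$. As the degrees are equal, (2) follows as it did for graphs. ∎

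### 8.4 Where the published proofs break

Three steps of [9] fail.

- Its Lemma 4 removes $\log\mathrm{vol}(V)$ by scaling the weights down. The underlying mixing bound has the base case $p(S)-\pi_V(S)\le\sqrt{\mathrm{vol}(S)}$, which does not survive this scaling.
- Its Proposition 3 asserts that $\mathrm{pr}_\alpha(\chi_v)(u)\le\pi_V(u)$ for $u\ne v$. On a long cycle with fixed $\alpha<1$, a neighbor of the seed has mass at least $\alpha(1-\alpha)/4$, while $\pi_V(u)$ tends to zero.
- Its Lemma 12 asserts that (2) implies $\mathrm{vol}(C_\alpha)\ge\mathrm{vol}(C)/2$. By Theorem 4, an optimal set in Proposition 11 has no good vertex at all when $N$ is large.

## 9 Conclusion

The conductance analysis of hypergraph PageRank reduces to the inequality $\int_0^\infty t\,\mathrm{cut}(S_t)^2\,dt\le\alpha$. It yields the main theorem of [9] with a logarithmic factor and a longer sweep, and both corrections are necessary. A suitable seed vertex always exists in a graph, but need not exist in a hypergraph. Our counterexamples concern worst-case guarantees and do not bear on the experiments reported in [9].

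## A Proof of Proposition 10

Join each of two vertices $v$ and $z$ to each of $a_1,\dots,a_{30}$ by an edge of weight $1$. Add pendant edges $a_ia'_i$ of weight $K$, and a pendant edge $zz'$ of weight $28(K+1)$. Let

$$C=\{v\}\cup\{a_i,a'_i:i\le29\}.$$

Then $\mathrm{cut}(C)=d_v=30$ and $\mathrm{vol}(C)=\mathrm{vol}(\overline C)=58K+88\le60K$. In particular, $\mathrm{vol}(C)/d_v\le2K$ and

$$\frac1{2(K+1)}\le\phi_H(C)\le\frac1{K+1}.$$

*Optimality.* A set with cut less than $30$ cuts no pendant edge and does not separate $v$ from $z$. So it or its complement is a union of pairs $\{a_i,a'_i\}$, and its conductance is at least $1/(K+1)$. Every other set has conductance at least $30/\mathrm{vol}(C)$. Hence $\phi_H=\phi_H(C)$.

*Leak.* For $\alpha=10\phi_H$, we have $10/(K+1)\le\gamma<1$. By symmetry, all the $f(a_i)$ have a common value $x>0$. The equation at the leaf $a'_i$ gives $f(a'_i)=x/(1+\gamma)\in(x/2,x)$. The thirty pairs have equal mass, so

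$$\tfrac32(K+1)\,x\le p(\{a_i,a'_i\})\le\tfrac1{30}.$$

The net flow into $Z=\{z,z'\}$ equals $\gamma p(Z)$ and is at most $30x$. Therefore

$$p(Z)\le3(K+1)\,x\le\tfrac1{15}.$$

Thus $p(\overline C)\le\frac1{30}+\frac1{15}=\frac1{10}$, that is, $v\in C_\alpha$.

*Sweep.* Both vertices of $Z$ have degree at least $28(K+1)$, so $f\le3x/28<x/2$ on $Z$. The sweep therefore takes $v$, then all the $a_i$, then all the $a'_i$, and finally $Z$. After $28$ of the $a'_i$, its volume is $58K+90>\mathrm{vol}(V)/2$.

Every set in $\mathrm{sweep}^{1/2}(p)$ other than $\{v\}$ thus cuts an edge of weight $K$, and has conductance at least $K/\mathrm{vol}(C)\ge1/60$. The set $\{v\}$ has conductance $1$. ∎
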